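# Honest intervals for high-dimensional covariances from overfitted factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models can give much shorter intervals for covariance entries than the sample covariance does. Existing guarantees for these intervals assume that the model is correct and that every factor stands out from the noise. We remove both assumptions. Starting from any low-rank plus diagonal fit, with its rank chosen from the data in any way, we construct closed-form intervals of which all but a vanishing fraction have at least nominal asymptotic coverage. For sub-Gaussian data this holds uniformly over all covariance matrices, without sample splitting. When a factor model does hold, the intervals have, to first order, the length available to an oracle who observes the factors. No eigengap, incoherence or homoscedasticity is needed, and individual factors may be undetectable. If the factors explain a fixed share of each variance, their number may be any $o(\min(n,p))$. Lower bounds show that the leading constant is optimal and that exceptional entries are unavoidable.

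## 1 Introduction

Inference on the covariances among $p$ outcomes is often based on the factor model

$$
y_i=\Lambda\eta_i+\epsilon_i,\qquad \eta_i\sim N_k(0,I_k),\quad \epsilon_i\sim N_p(0,\Sigma)\qquad(i=1,\dots,n),\tag{1}
$$

where $\Lambda$ has rows $\lambda_j$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$. The covariance is then $\Theta=\Lambda\Lambda^\top+\Sigma$. A sample covariance has variance $(\theta_{jj}\theta_{j'j'}+\theta_{jj'}^2)/n$. An oracle who observes the factors attains, to first order, the variance $v^0_{jj'}/n$, where

$$
v^0_{jj'}=\theta_{jj}\theta_{j'j'}+\theta_{jj'}^2-\sigma_j^2\sigma_{j'}^2\qquad(j\ne j').\tag{2}
$$

If the factors explain a small share $\tau$ of each variance, interval lengths are multiplied by about $\sqrt{2\tau}$. The gain is thus greatest at low signal-to-noise ratios, where the model is hardest to check.

Distribution theory for spectral estimators with pervasive factors goes back to Bai (2003), and Fan et al. (2024) allow much weaker factors. Yan et al. (2024) give intervals for covariance entries under heteroscedastic noise, assuming a known rank, incoherence and a lower bound on the smallest spike. Moon and Weidner (2015), Choi et al. (2023) and Liao et al. (2026) allow the rank to be overestimated. These results assume a factor structure and impose conditions on its strength. Armstrong, Weidner and Zeleneev (2022) obtain robustness to arbitrarily weak factors for a panel regression coefficient, given a correct upper bound on the rank. We borrow their device of bounding a bias by a rank times a residual norm.

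The closest work is the EigenBayes method of Mauri and Dunson (2026), which builds on Chattopadhyay et al. (2024). It shrinks an overfitted spectral estimate and calibrates credible intervals on average across entries. Its central limit theorem attains (2) under four conditions: a fixed number of pervasive factors, spherical Gaussian noise, $p\asymp n$, and a fitted rank of order at most $n^{2/5}$. The method is motivated by weak signals and approximate factor structure, but its theory covers neither.

We show that the efficiency in (2) is compatible with validity for every covariance matrix. The main observation is deterministic. Any two low-rank plus diagonal fits with residuals at the noise level must nearly agree on most off-diagonal entries. An arbitrary fit therefore inherits the limit law of an oracle fit, whether or not it recovers the individual factors. The remaining bias can be bounded from the same data.

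Average coverage dates to Wahba (1983) and is developed by Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022). Estimating a squared bias is the classical route to honest confidence balls (Li, 1989; Robins and van der Vaart, 2006; Carpentier et al., 2018). Converting such a ball into intervals loses the efficient constant and the entry-specific scale. Our construction keeps both.

## 2 Method

### 2.1 Notation

Let $Y\in\mathbb R^{n\times p}$ have rows $y_i$, and let $S=(s_{jj'})=Y^\top Y/n$. Put

$$
\bar s=\max_j s_{jj},\qquad \bar\theta=\max_j\theta_{jj},\qquad \gamma=p/n,\qquad \delta=\sqrt\gamma+\gamma .
$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $d_l(\cdot)$ for the $l$-th largest singular value. The map $\operatorname{off}$ sets the diagonal of a matrix to zero, and $\operatorname{avg}$ averages over pairs $j\ne j'$. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1/2)$.

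### 2.2 General methodology

A *fit* is a pair $(\hat L,\hat\Sigma)$, where $\hat L=(\hat l_{jj'})$ is symmetric of rank $H$ and $\hat\Sigma$ is diagonal with entries in $[0,2\bar s]$. Both may depend on the data in any measurable way. For a fixed constant $A\ge1$, the fit is *adequate* if

$$
\|S-\hat L-\hat\Sigma\|\le A\bar s\delta.\tag{3}
$$

Any initial fit $(L^{(0)},\hat\Sigma)$, such as EigenBayes, can be *completed* to an adequate one. To do so, add to $L^{(0)}$ the eigencomponents of $S-L^{(0)}-\hat\Sigma$ whose eigenvalues exceed $A\bar s\delta$ in absolute value.

Given an adequate fit, let $\hat E$, with rows $\hat e_i$, be $Y$ minus its best rank-$H$ approximation. Let $\hat v_{jj'}$ be the empirical variance, with divisor $n$, of

$$
y_{ij}y_{ij'}-\hat e_{ij}\hat e_{ij'}\qquad(i=1,\dots,n).
$$

Define

$$
\hat X=\|\operatorname{off}(S-\hat L)\|_F^2-\frac1{n^2}\sum_{i=1}^n\|\hat e_i\|^4,\qquad
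\hat b^2=\frac{(H+1)\bar s^2\delta^2+\hat X_+}{p^2}+\frac{\bar s^2\log^2n}{n^2}.
$$

For a tuning constant $\omega\ge1$, our intervals are

$$
I_{jj'}=\Big[\hat l_{jj'}\pm\Big(z\sqrt{\hat v_{jj'}/n}+\omega\hat b\Big)\Big]\qquad(j\ne j').\tag{4}
$$

The term in $H$ pays for fitting and selecting the low-rank component. The statistic $\hat X$, a relative of the independence statistic of Schott (2005), measures residual covariance in excess of sampling noise. It accounts for misspecification and for the combined effect of factors too weak to be detected individually.

### 2.3 Hyperparameter selection

Any fixed $A$ and any $\omega\to\infty$ give valid intervals. For short intervals, $A$ should be a sufficiently large constant and $\omega$ should grow slowly.

When $p\gtrsim n$, the choice of $\hat\Sigma$ is immaterial, and completing the zero fit gives thresholded principal components. When $p\ll n$, the diagonal must be estimated. We use a constrained form of instrumental-variable factor analysis (Hägglund, 1982). Split the outcomes into two groups by independent fair coins. For each $j$, let $J_1,J_2$ be the two groups with $j$ removed, and set

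$$
\hat x_j\in\arg\min_{\|x\|\le1}\|S_{J_2j}-S_{J_2J_1}x\|,\qquad \hat\sigma_j^2=s_{jj}-S_{jJ_1}\hat x_j,\tag{5}
$$

truncated to $[0,2\bar s]$. This is a convex problem with no tuning parameter.

## 3 Theoretical support

A centred random vector $x$ is *$K$-sub-Gaussian* if $\mathbb E\exp(u^\top x)\le\exp\{K\operatorname{var}(u^\top x)/2\}$ for all $u$. Gaussian vectors have $K=1$, whatever their covariance. We use two conditions, and only the first is needed for coverage.

**Assumption 1.** The $y_i$ are independent copies of a $K$-sub-Gaussian vector $y$ with covariance $\Theta\succ0$.

**Assumption 2.** We have $y=\Lambda\eta+\epsilon$, where $\Lambda\in\mathbb R^{p\times k}$ and $\eta$ is uncorrelated with $\epsilon$. The vector $\epsilon$ is $K$-sub-Gaussian, and its covariance $\Gamma$ satisfies $\|\Gamma\|\le K\bar\theta(1+\gamma)$.

Constants $c,C>0$ depend only on $K$, $A$ and $\alpha$. Let $\pi_{n,p}=pe^{-cn}+ne^{-cp}$. We measure validity by the *coverage deficit*

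$$
\mathcal D=\operatorname{avg}\{1-\alpha-\operatorname{pr}(\theta_{jj'}\in I_{jj'})\}_+ .
$$

Average coverage is at least $1-\alpha-\mathcal D$. More strongly, all but a fraction $\sqrt{\mathcal D}$ of the individual intervals have coverage at least $1-\alpha-\sqrt{\mathcal D}$.

**Theorem 1.** *Under Assumption 1, for all $n,p\ge3$, all $\omega\ge1$ and every adequate fit, the intervals (4) satisfy*

$$
\mathcal D\le C(\omega^{-2}+\pi_{n,p}).
$$

All proofs are in the supplementary material. Theorem 1 assumes no factor model and no upper bound on a true rank.

**Remark 1.** The proof controls all adequate fits on one event. The analyst may therefore inspect many fits before choosing one. The theorem also applies to any prespecified subset of outcomes, even if the initial fit uses the remaining ones.

We next consider length. Under Assumption 2, put $v^0_{jj'}=\operatorname{var}(y_jy_{j'}-\epsilon_j\epsilon_{j'})$, which equals (2) in model (1).

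**Theorem 2.** *Suppose Assumptions 1–2 hold and $A\ge A_0(K)$. Complete an initial fit of rank at most $H_0$, with $\hat\Sigma$ given by (5), or with $\hat\Sigma$ arbitrary if $p\ge n/K$. Let*

$$
b^2=\bar\theta^2\Big\{\frac{k+H_0+1}{n(n\wedge p)}+\frac{\log^2n}{n^2}\Big\}+\frac{\|\operatorname{off}\Gamma\|_F^2}{p^2}.
$$

*On an enlarged probability space there are standard normal variables $Z_{jj'}$ and an event $\mathcal E$, with $\operatorname{pr}(\mathcal E^c)\le C\pi_{n,p}$, such that*

$$
\mathbb E\Big[1_{\mathcal E}\operatorname{avg}\Big(\hat l_{jj'}-\theta_{jj'}-\sqrt{v^0_{jj'}/n}\,Z_{jj'}\Big)^2\Big]\le Cb^2,
$$

$$
\mathbb E\Big[1_{\mathcal E}\operatorname{avg}\Big(|I_{jj'}|-2z\sqrt{v^0_{jj'}/n}\Big)^2\Big]\le C\omega^2b^2 .
$$

For $\tau\in(0,1]$, let $\mathcal F(k,\tau)$ be the class of models (1) with $1\le\theta_{jj}\le5$ and $\|\lambda_j\|^2\ge\tau$ for all $j$. This class places no lower bound on the strength of any individual factor. Define the average length relative to the oracle by

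$$
\mathcal R=\mathbb E\operatorname{avg}\frac{|I_{jj'}|}{2z\sqrt{v^0_{jj'}/n}} .
$$

**Corollary 1.** *Use the fit of Theorem 2. Let $n,p,\omega\to\infty$ with $\log p=o(n)$, $\log n=o(p)$ and*

$$
\omega^2\Big(\frac{k+H_0}{n\wedge p}+\frac{\log^2n}{n}\Big)=o(\tau).\tag{6}
$$

*Then, uniformly over $\mathcal F(k,\tau)$,*

$$
\mathcal R\to1,\qquad \operatorname{avg}\big|\operatorname{pr}(\theta_{jj'}\in I_{jj'})-(1-\alpha)\big|\to0 .
$$

**Remark 2.** For fixed $\tau$ and $\omega$ growing slowly enough, (6) allows any $k,H_0=o(n\wedge p)$. When $p\asymp n$, this includes the completion of EigenBayes with its default $H_0=\lfloor\sqrt p\rfloor$. The condition $\sqrt n/p\to0$ of Chattopadhyay et al. (2024) is not needed.

**Remark 3.** Weak factors may be counted as part of $\epsilon$. In model (1), the rank $k$ in $b^2$ can thereby be replaced by $\sum_l\min\{1,d_l(\Lambda\Lambda^\top)^2/(\bar\theta\delta)^2\}$, with $v^0$ computed for the enlarged $\epsilon$. Theorem 2 thus covers full-rank loadings with a decaying spectrum.

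The remaining results are lower bounds for arbitrary interval procedures. The first shows that the constant in Corollary 1 cannot be improved, even if the model, $k$ and $\tau$ are known.

**Theorem 3.** *Let $n\to\infty$, $p\ge2$ and $1\le k=o(n\tau)$. If intervals have average coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F(k,\tau)$, then $\liminf\sup_{\mathcal F(k,\tau)}\mathcal R\ge1$.*

The next concerns the margin $\omega\hat b$.

**Theorem 4.** *Let $p\le n$ be sufficiently large and $(\log p)/p\le\varepsilon\le(1-2\alpha)/32$. Suppose that intervals satisfy $\mathcal D\le\varepsilon$ under every nonsingular centred Gaussian law. Then, under every $N_p(0,\Theta)$ with $\Theta\succeq I_p$,*

$$
\mathbb E\operatorname{avg}|I_{jj'}|\ge c/\sqrt{\varepsilon np}.
$$

In model (1) with bounded ranks and variances and $p\le n/\log^2n$, the choice $\omega\asymp\varepsilon^{-1/2}$ gives a margin of exactly this order. The rate $\omega^{-2}$ in Theorem 1 is therefore sharp.

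Finally, the exceptional entries cannot be removed.

**Theorem 5.** *Fix $j\ne j'$, and suppose that $I$ covers $\theta_{jj'}$ with probability at least $1-\alpha$ in every model (1) with $k+1$ factors. Along any sequence of models with $k$ factors, as $n\to\infty$,*

$$
\mathbb E|I|\ge\{2c_\alpha-o(1)\}\sqrt{\frac{\theta_{jj}\theta_{j'j'}+\theta_{jj'}^2}{n}},\qquad c_\alpha=\int_0^\infty\Phi\{\Phi^{-1}(1-\alpha)-u\}\,du .
$$

At $\alpha=0.05$, this is about 85% of the length of the sample covariance interval, however small $\tau$ is. Protecting a prescribed entry against a single additional factor thus forfeits almost all of the gain at low signal-to-noise ratios.

## 4 Discussion

Short intervals from factor models do not have to rest on the truth of the model. A margin computed from the fit gives validity at almost all entries of every covariance matrix, and under (6) it costs nothing to first order. For independent sub-Gaussian observations, this answers the question of misspecification raised by Mauri and Dunson (2026), with (4) in place of their credible intervals.

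Some questions remain. Our constants are not optimized, and practical choices of $A$ and $\omega$ call for a numerical study. We have not shown that (6) is necessary, or that the margin is optimal for growing rank or for $p\gg n$. Serial dependence and heavy tails would require different variance estimates and concentration bounds.

# Supplementary material

## A Proofs of the theoretical results

For Theorems 1–2 and the lemmas, multiply the data by a scalar so that $\bar\theta=1$. We may take $n\wedge p$ larger than any fixed constant, since otherwise $C\pi_{n,p}\ge1$. We repeatedly use

$$
\gamma(1+\delta)\le2\delta^2,\qquad(1+\delta)(n\wedge p)\le3p,\qquad \delta^2/p^2\le4/\{n(n\wedge p)\}.
$$

A *reference of order $r$ with constant $B$* consists of a random vector $e$, jointly distributed with $y$, a nonrandom diagonal matrix $T$ and a nonrandom symmetric matrix $\Delta$, such that:

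- $y-e$ lies in a fixed subspace of dimension at most $r$;
- $e$ is $K$-sub-Gaussian, and its covariance $\Gamma$ satisfies $\Gamma_{jj}\le1$ and $\|\Gamma\|\le B(1+\delta)$;
- $\operatorname{rank}(\Gamma-T-\Delta)\le2r$ and $\|\Delta\|\le B\delta$.

Given a reference, let $(y_i,e_i)$ be independent copies of $(y,e)$, let $E$ have rows $e_i$, and put

$$
N=E^\top E/n-\Gamma,\qquad g=\|\operatorname{off}\Delta\|_F,\qquad v_{jj'}=\operatorname{var}(y_jy_{j'}-e_je_{j'}).
$$

### A.1 Proofs of the main results

**Proof of Theorem 1.** Let $C_1$ be the constant of Lemma 3. Consider decompositions $\Theta=T+L+\Delta$ into symmetric matrices, with $T$ diagonal, $0\preceq T\preceq4I$ and $\|\Delta\|\le C_1\delta$. Choose one that minimizes $r=\operatorname{rank}L$. This choice is nonrandom.

Let the columns of $U$ be an orthonormal basis of the range of $L$, and set

$$
e=y-\Theta U(U^\top\Theta U)^{-1}U^\top y .
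$$

This vector is linear in $y$, hence $K$-sub-Gaussian. Its covariance satisfies $u^\top\Gamma u=\min_a(u-Ua)^\top\Theta(u-Ua)$. Taking $a=0$ gives $\Gamma\preceq\Theta$, and taking $a=U^\top u$ gives $\|\Gamma\|\le\|T+\Delta\|\le4+C_1\delta$. Moreover, $\Gamma-T-\Delta=L-(\Theta-\Gamma)$ has rank at most $2r$. We therefore have a reference of order $r$.

On the event $\mathcal E$ of Lemma 1, Lemma 3 and the minimality of $r$ give $r\le3H$. By Lemma 4(a),

$$
g^2\le2\hat X_++C(H+\xi)\delta^2\le C\xi p^2\hat b^2 .
$$

Lemma 4(b) then gives $\operatorname{avg}\rho_{jj'}^2\le C\xi\hat b^2$ on $\mathcal E$.

The interval (4) covers $\theta_{jj'}$ whenever $|Z_{jj'}|\le z$ and $(1+z)\rho_{jj'}\le\omega\hat b$. Hence

$$
\{1-\alpha-\operatorname{pr}(\theta_{jj'}\in I_{jj'})\}_+\le\operatorname{pr}(\mathcal E^c)+\frac{(1+z)^2}{\omega^2}\,\mathbb E\Big[1_{\mathcal E}\frac{\rho_{jj'}^2}{\hat b^2}\Big].
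$$

Average over pairs and use $\mathbb E\xi\le C$. ∎

**Proof of Theorem 2.** Take $e=\epsilon$ and $T=\operatorname{diag}\Gamma$. Let $\Delta$ keep the eigencomponents of $\operatorname{off}\Gamma$ with eigenvalues in $[-\delta,\delta]$. This is a reference whose constant depends only on $K$, and

$$
r\le k+\|\operatorname{off}\Gamma\|_F^2/\delta^2,\qquad g\le\|\operatorname{off}\Gamma\|_F,\qquad v_{jj'}=v^0_{jj'} .
$$

By (7) below and Lemma 1, on $\mathcal E$ we have $S=T+L_*+(\Delta+N)$, with $\operatorname{rank}L_*\le4r$ and $\|\Delta+N\|\le C_2\delta$. The constant $C_2$ depends only on $K$.

If $\hat\Sigma$ is given by (5), Lemma 5 shows that $|\hat\sigma_j^2-T_{jj}|\le6C_2\delta$ outside a set $J$ whose expected size, over the coins, is at most $32r$. Truncation cannot increase these errors, because $T_{jj}\in[0,1]\subset[0,2\bar s]$. If instead $p\ge n/K$, every $\hat\Sigma$ satisfies $\|\hat\Sigma-T\|\le4\le4K\delta$, and we take $J=\emptyset$.

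In both cases, $S-L^{(0)}-\hat\Sigma$ is within $C_3\delta$ in spectral norm of a matrix of rank at most $H_0+4r+|J|$, where $C_3$ depends only on $K$. For $A\ge A_0=2C_3$, Weyl's inequality shows that completion adds at most that many components. Thus $\mathbb E(1_{\mathcal E}H)\le C(H_0+r)$. Both parts of Lemma 4 now give

$$
\mathbb E\big[1_{\mathcal E}(\hat b^2+\operatorname{avg}\rho_{jj'}^2)\big]\le Cb^2,
$$

which implies the two claims. ∎

**Proof of Corollary 1.** On $\mathcal F(k,\tau)$ we have $v^0_{jj'}\ge\|\lambda_j\|^2\theta_{j'j'}\ge\tau$, and (6) gives $\omega^2b^2=o(\tau/n)$. Divide the error of $\hat l_{jj'}$ and the half-length of $I_{jj'}$ by $\sqrt{v^0_{jj'}/n}$. By Theorem 2 and Markov's inequality, they equal $Z_{jj'}+o(1)$ and $z+o(1)$ outside events whose average probability tends to zero. This proves the coverage statement.

By Cauchy–Schwarz, $\mathcal E$ contributes $1+o(1)$ to $\mathcal R$. To handle $\mathcal E^c$, note that always $H\le p$, $\|\hat e_i\|^2\le\|y_i\|^2\le np\bar s$ and $\hat X\le p(A\bar s\delta)^2$. Also $\omega^2/\tau\le n$ eventually. The average relative length is thus at most $\bar s$ times a polynomial in $np$. Since $\mathbb E\bar s^2\le Cp$ and $\pi_{n,p}$ decays faster than any power of $np$, the contribution of $\mathcal E^c$ vanishes. ∎

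**Proof of Theorem 3.** Choose integers $\nu$ with $k=o(\nu)$ and $\nu=o(n)$. Consider the following prior.

- Let $\Omega^{-1}$ be Wishart $W_k(\nu,I/\nu)$.
- Independently, let the $a_j$ be independent $N_k\{0,(2\tau/k)I\}$, conditioned on $3\tau/2\le\|a_j\|^2\le3\tau$.
- Set $\lambda_j=\Omega^{1/2}a_j$ and $\Sigma=I$.

Since $\|\Omega-I\|\to0$ in probability, the model lies in $\mathcal F(k,\tau)$ with probability tending to one.

Write $y_{ij}=a_j^\top f_i+\epsilon_{ij}$ with $f_i\sim N_k(0,\Omega)$, and reveal the matrix $M$ with rows $f_i$. Then $\|M^\top M/n-I\|=o_{pr}(1)$. Given $(Y,M)$, the matrix $\Omega$ and the $a_j$ are independent. Fix a pair $j\ne j'$.

First drop the conditioning on $\|a_j\|$ and $\|a_{j'}\|$. The posterior is then $a_j=\mu_j+\zeta_j$, where $\mu_j$ is the posterior mean and

$$
\zeta_j\sim N_k(0,V),\qquad V=\{M^\top M+k(2\tau)^{-1}I\}^{-1},\qquad\|nV-I\|=o_{pr}(1).
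$$

Thus $\|\zeta_j\|^2=O_{pr}(k/n)=o_{pr}(\tau)$, and $\|a_j\|^2-\|\mu_j\|^2=o_{pr}(\tau)$. The density of $\chi^2_k/k$ is bounded near $3/4$ and $3/2$, uniformly in $k$. The conditioning event therefore agrees, with probability tending to one, with an event determined by $(Y,M)$. Its probability is bounded away from zero, so restoring it changes the posterior by $o_{pr}(1)$ in total variation.

Let $n'=\nu+n-k+2$ and $\bar\Omega=(\nu I+M^\top M)/n'$, so that $\|\bar\Omega-I\|=o_{pr}(1)$. Put $P=(a_j,a_{j'})^\top\bar\Omega(a_j,a_{j'})$. By the projection property of the inverse Wishart law, conditionally on $(Y,M,a_j,a_{j'})$,

$$
(a_j,a_{j'})^\top\Omega(a_j,a_{j'})\overset d=P^{1/2}(W/n')^{-1}P^{1/2},\qquad W\sim W_2(n',I).
$$

The off-diagonal entry on the left is $\theta_{jj'}$. By the delta method, $\theta_{jj'}-P_{12}$ is conditionally asymptotically centred normal with variance $(P_{11}P_{22}+P_{12}^2)/n$. Furthermore,

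$$
P_{12}=\mu_j^\top\bar\Omega\mu_{j'}+\mu_j^\top\bar\Omega\zeta_{j'}+\mu_{j'}^\top\bar\Omega\zeta_j+O_{pr}(\sqrt k/n),
$$

and $\sqrt k/n=o(\sqrt{\tau/n})$. Hence the posterior of $\theta_{jj'}$ is within $o_{pr}(1)$, in Kolmogorov distance, of a normal law with variance $\check v/n$, where

$$
\check v=\|\mu_j\|^2+\|\mu_{j'}\|^2+\|\mu_j\|^2\|\mu_{j'}\|^2+(\mu_j^\top\mu_{j'})^2=v^0_{jj'}\{1+o_{pr}(1)\}.
$$

Let $\psi(x)=2\Phi(x)-1$. An interval of length $2x$ has standard normal probability at most $\psi(x)$, and $\sup_x|\psi(tx)-\psi(x)|\to0$ as $t\to1$. Under the prior, therefore,

$$
\operatorname{pr}(\theta_{jj'}\in I_{jj'})\le\mathbb E\,\psi\Big(\frac{|I_{jj'}|}{2\sqrt{v^0_{jj'}/n}}\Big)+o(1).
$$

By exchangeability the error is uniform over pairs. Average over pairs, condition on the model lying in $\mathcal F(k,\tau)$, and use the concavity of $\psi$ on $[0,\infty)$. This gives $1-\alpha\le\psi(z\sup\mathcal R)+o(1)$. Since $\psi(z)=1-\alpha$, the claim follows. ∎

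**Proof of Theorem 4.** We use a mixture argument of the kind employed by Cai and Ma (2013). Put

$$
\beta=(1-2\alpha)/8,\qquad q=4\varepsilon/\beta\le1,\qquad t^2=c_2/(npq),
$$

with $c_2$ small. Let $\Xi$ be symmetric with zero diagonal. Its upper entries are independent, equal to each of $\pm t$ with probability $q/2$, and zero otherwise.

Corollary 3.12 of Bandeira and van Handel (2016) gives $\operatorname{pr}(\|\Xi\|\ge3t\sqrt{pq}+u)\le p\exp(-cu^2/t^2)$. We have $pq\ge\log p$, and changing one entry moves the norm by at most $2t$. So $\mathcal A=\{\|\Xi\|^2\le Cc_2/n\}$ has probability $1-o(1)$, also conditionally on any one entry.

Fix a pair and a sign. Let $\Xi,\Xi'$ be independent, each conditioned on $\mathcal A$ and on $\Xi_{jj'}=\pm t$. The $\chi^2$ divergence of the mixture of $N_p(0,I+\Xi)^{\otimes n}$ from $N_p(0,I)^{\otimes n}$ satisfies

$$
1+\chi^2=\mathbb E\det(I-\Xi\Xi')^{-n/2}.
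$$

Expanding the logarithm gives $-\log\det(I-\Xi\Xi')\le\operatorname{tr}(\Xi\Xi')+p\|\Xi\|^2\|\Xi'\|^2$. Since $p\le n$,

$$
1+\chi^2\le\{1+o(1)\}\,e^{Cc_2^2+nt^2}\big[1+q^2\{\cosh(nt^2)-1\}\big]^{p^2/2}\le\{1+o(1)\}\,e^{Cc_2^2}.
$$

Choose $c_2$ so that the total variation distance is at most $\beta$. Adding independent $N_p(0,\Theta-I)$ vectors, the same bound holds between the mixture of $N_p(0,\Theta+\Xi)^{\otimes n}$ and $N_p(0,\Theta)^{\otimes n}$.

Each conditioning event has probability at least $q/4$, and deficits are nonnegative. Averaged over pairs, the expected deficit under the conditioned prior is therefore at most $4\varepsilon/q=\beta$. For each sign,

$$
\operatorname{avg}\operatorname{pr}_\Theta(\theta_{jj'}\pm t\in I_{jj'})\ge1-\alpha-2\beta .
$$

Both points lie in $I_{jj'}$ with average probability at least $1-2\alpha-4\beta=4\beta$. Hence $\mathbb E\operatorname{avg}|I_{jj'}|\ge8\beta t$. ∎

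**Proof of Theorem 5.** We follow Pratt (1961). Rescale so that $\theta_{jj}=\theta_{j'j'}=1$, and put $\varrho=\theta_{jj'}$ and $w=1+\varrho^2$. For $|t|<1/2$, tilt the law of $y$ by $\exp\{ty_jy_{j'}-\kappa(t)\}$, where

$$
\kappa(t)=-\tfrac12\log\big[\{1-t(1+\varrho)\}\{1+t(1-\varrho)\}\big].
$$

The tilt changes the precision matrix by $-t$ in positions $(j,j')$ and $(j',j)$. This change is a nonnegative diagonal matrix minus a positive semidefinite matrix of rank at most one. By the Woodbury identity, a positive definite matrix is a $k$-factor covariance exactly when its inverse is a positive diagonal matrix minus a positive semidefinite matrix of rank at most $k$. The tilted law is therefore a model with $k+1$ factors, and its $(j,j')$ covariance is $\kappa'(t)$.

We have $\kappa'(0)=\varrho$ and $\kappa''(0)=w$, and the derivatives of $\kappa$ near zero are bounded uniformly in $\varrho$. For fixed $u$, choose $t$ with $\kappa'(t)=\varrho+u\sqrt{w/n}$. The log-likelihood ratio of the sample converges in law to $N(-u^2/2,u^2)$. The Neyman–Pearson lemma and the assumed coverage give

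$$
\liminf\operatorname{pr}_\Theta\big(\varrho+u\sqrt{w/n}\in I\big)\ge\Phi\{\Phi^{-1}(1-\alpha)-|u|\}.
$$

Apply Fatou's lemma to $\mathbb E|I|=\int\operatorname{pr}(x\in I)\,dx$. ∎

### A.2 Auxiliary lemmas

In Lemmas 1 and 4, constants may also depend on $B$. Those of Lemma 1 do not otherwise depend on $A$.

**Lemma 1.** *Fix a reference. There are $c_1\in(0,1)$ and an event $\mathcal E$, with $\operatorname{pr}(\mathcal E^c)\le C\pi_{n,p}$, on which:*

1. *$1/2\le\bar s\le2$;*
2. *$|u^\top(S-\Theta)u|\le\min(1/2,C\sqrt\gamma)\,u^\top\Theta u$ for all $u$ in the span of the leading $m=\min(p,\lfloor c_1n\rfloor)$ eigenvectors of $\Theta$;*
3. *$\max_i\|\Theta^{-1/2}y_i\|^2\le Cp$ and $\max_i\|e_i\|^2\le Cp$;*
4. *$\|N\|\le C\delta$.*

*The constants in item 2 depend only on $K$.*

*Proof.* We use Theorem 9 of Koltchinskii and Lounici (2017). For $n\ge1$ independent copies $x_i$ of a $K$-sub-Gaussian vector with covariance $V$, and $t\ge1$, with probability at least $1-e^{-t}$,

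$$
\Big\|\frac1n\sum_ix_ix_i^\top-V\Big\|\le C\Big(\sqrt{\frac{\|V\|h}{n}}+\frac hn\Big),\qquad h=\operatorname{tr}V+t\|V\| .
$$

For item 1, apply this to each coordinate with $t=cn$. For item 2, apply it to the leading $m$ standardized population principal components with $t=m$, and take $c_1$ small. For item 3, apply it to each single observation with $t=n\wedge p$, so that $h\le Cp$. For item 4, apply it to the $e_i$ with the same $t$. A union bound finishes the proof. ∎

The next lemma is the deterministic core of the argument. The fact that a low-rank matrix cannot reproduce many diagonal entries on their own is also used by Musco et al. (2019).

**Lemma 2.** *Suppose $T_1+L_1+N_1=T_2+L_2+N_2$, where $T_1,T_2$ are diagonal, $\operatorname{rank}L_1+\operatorname{rank}L_2\le q$ and $\|N_1\|+\|N_2\|\le t$. Then $\operatorname{off}(L_1-L_2)=\operatorname{off}F$ for a matrix $F$ with $\operatorname{rank}F\le2q$ and $\|F\|\le2t$.*

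*Proof.* The diagonal matrix $D=T_1-T_2$ is within $t$ of a matrix of rank at most $q$. So at most $q$ of its entries exceed $t$ in absolute value. Let $D'$ keep those entries, and set

$$
F=L_1-L_2+D'=N_2-N_1-(D-D').
$$

The first expression bounds the rank, and the second bounds the norm. ∎

From now on, $Q$ is the projection onto the orthogonal complement of the leading $H$ eigenvectors of $S$, so that $\hat e_i=Qy_i$. When $\bar s\le2$, adequacy and Weyl's inequality give

$$
\|QSQ\|=d_{H+1}(S)\le4+2A\delta .
$$

**Lemma 3.** *Suppose items 1–2 of Lemma 1 hold and there is an adequate fit of rank $H$. Then $\Theta=T+L+\Delta$ for symmetric matrices with $T$ diagonal, $0\preceq T\preceq4I$, $\operatorname{rank}L\le3H$ and $\|\Delta\|\le C_1\delta$. The constant $C_1$ depends only on $K$ and $A$.*

*Proof.* Suppose first that $p\le c_1n$. Item 2 gives $|u^\top(\Theta-S)u|\le C\sqrt\gamma\,u^\top Su$ for every $u$, and so $\|Q(\Theta-S)Q\|\le C\delta$. Take

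$$
T=\hat\Sigma,\qquad\Delta=(S-\hat L-\hat\Sigma)+Q(\Theta-S)Q .
$$

The remainder is $L=\hat L+(\Theta-S)-Q(\Theta-S)Q$, whose rank is at most $3H$.

Now suppose that $p>c_1n$, so that $\delta\ge c_1$. If $H+1\le m$, item 2 and the min-max principle give $d_{H+1}(\Theta)\le2d_{H+1}(S)\le C\delta$. Otherwise $d_{H+1}(\Theta)\le\operatorname{tr}\Theta/(H+1)\le\gamma/c_1$. In either case take $T=0$, and let $L$ consist of the leading $H$ eigencomponents of $\Theta$. ∎

**Lemma 4.** *Fix a reference of order $r$. There are standard normal variables $Z_{jj'}$ and a variable $\xi\ge1$ with $\mathbb E\xi\le C$, none depending on the fit, with the following property. Let*

$$
\rho_{jj'}=\Big|\hat l_{jj'}-\theta_{jj'}-\sqrt{v_{jj'}/n}\,Z_{jj'}\Big|+\frac{\big|\sqrt{\hat v_{jj'}}-\sqrt{v_{jj'}}\big|}{\sqrt n}.
$$

*On $\mathcal E$, every adequate fit satisfies*

$$
\text{(a)}\quad|\hat X-g^2|\le g^2/2+C(H+r+\xi)\delta^2,
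$$

$$
\text{(b)}\quad\operatorname{avg}\rho_{jj'}^2\le C\Big\{\frac{(H+r)\delta^2+g^2}{p^2}+\frac{\xi\log^2n}{n^2}\Big\}.
$$

*Proof.* Put $q=H+r$. Inequalities involving the fit are asserted on $\mathcal E$.

*Step 1: the centre.* Since $Y-E$ has rank at most $r$, the matrix $Y^\top Y-E^\top E$ has rank at most $2r$. Thus

$$
S=T+L_*+(\Delta+N),\qquad L_*=(S-E^\top E/n)+(\Gamma-T-\Delta),\qquad\operatorname{rank}L_*\le4r.\tag{7}
$$

Compare (7) with (3) through Lemma 2. We obtain $\operatorname{off}(\hat L-L_*)=\operatorname{off}F$, where $\operatorname{rank}F\le8q$ and $\|F\|\le C\delta$. With $G=S-\Theta-N$,

$$
\hat l_{jj'}-\theta_{jj'}=G_{jj'}-\Delta_{jj'}+F_{jj'}\quad(j\ne j'),\qquad\|F\|_F^2\le Cq\delta^2.\tag{8}
$$

*Step 2: the residuals.* Both $\|\hat E\|^2$ and $\|E\|^2$ are at most $Cn(1+\delta)$. The matrices $\hat E-E$ and $\hat E\hat E^\top-EE^\top$ have ranks at most $q$ and $2q$. The sum of the absolute diagonal entries of a matrix is at most its nuclear norm, so

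$$
\sum_i\|\hat e_i-e_i\|^2+\sum_i\big|\|\hat e_i\|^2-\|e_i\|^2\big|\le Cqn(1+\delta).
$$

We also have $\max_i\|\hat e_i\|^2\le Cp$. If $p>c_1n$, this follows from the bound on $\|\hat E\|$. If $p\le c_1n$, it follows from item 3 of Lemma 1, because $\|Q\Theta^{1/2}\|^2\le2\|QSQ\|\le C$. Combining these bounds,

$$
\frac1{n^2}\sum_i\|\hat e_i\hat e_i^\top-e_ie_i^\top\|_F^2+\frac1{n^2}\sum_i\big|\|\hat e_i\|^4-\|e_i\|^4\big|\le Cq\gamma(1+\delta)\le Cq\delta^2.\tag{9}
$$

Let $\tilde v_{jj'}$ be the empirical variance of $y_{ij}y_{ij'}-e_{ij}e_{ij'}$. The empirical standard deviation is a seminorm bounded by the root mean square. Hence (9) implies

$$
\frac1n\sum_{j\ne j'}\big(\sqrt{\hat v_{jj'}}-\sqrt{\tilde v_{jj'}}\big)^2\le Cq\delta^2.\tag{10}
$$

*Step 3: normal approximation.* Fix a pair and drop its subscripts. Then $G$ is the mean of the independent centred variables $x_i=y_{ij}y_{ij'}-e_{ij}e_{ij'}-(\theta_{jj'}-\Gamma_{jj'})$. They have variance $v$ and sub-exponential norm at most $C$. We claim that a standard normal $Z$ can be chosen so that

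$$
\mathbb E\big(G-\sqrt{v/n}\,Z\big)^2+\mathbb E\big(\sqrt{\tilde v}-\sqrt v\big)^2/n\le C\log^2n/n^2.\tag{11}
$$

If $v\le1/n$, the left side is at most $6v/n$ for any $Z$. If $v>1/n$, truncation at $C\log n$ gives $\mathbb Ex_1^4\le Cv\log^2n$. The quadratic Wasserstein bound of Rio (2009) provides a coupling with

$$
\mathbb E\Big(\sum_ix_i-\sqrt{nv}\,Z\Big)^2\le C\,\mathbb Ex_1^4/v .
$$

In addition, $\mathbb E(\sqrt{\tilde v}-\sqrt v)^2\le\mathbb E(\tilde v-v)^2/v\le C\,\mathbb Ex_1^4/(nv)$. This proves (11). All the couplings can be realized on one space by quantile transforms with auxiliary uniform variables.

Define

$$
\xi_1=\frac{n^2}{\log^2n}\operatorname{avg}\Big\{\big(G_{jj'}-\sqrt{v_{jj'}/n}\,Z_{jj'}\big)^2+\big(\sqrt{\tilde v_{jj'}}-\sqrt{v_{jj'}}\big)^2/n\Big\}.
$$

Then $\mathbb E\xi_1\le C$, and (8) and (10) give (b) for any $\xi\ge\xi_1$.

*Step 4: the excess.* We have $\operatorname{off}(S-\hat L)=\operatorname{off}(\Delta+N)-\operatorname{off}F$. The first term has spectral norm at most $C\delta$, and $F$ has nuclear norm at most $Cq\delta$. Expanding the square and using (8) and (9),

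$$
\Big|\hat X-\|\operatorname{off}(\Delta+N)\|_F^2+\frac1{n^2}\sum_i\|e_i\|^4\Big|\le Cq\delta^2 .
$$

Let $W_i=e_ie_i^\top-\Gamma$. Direct expansion gives

$$
\|\operatorname{off}(\Delta+N)\|_F^2-\frac1{n^2}\sum_i\|e_i\|^4=g^2+2\langle\operatorname{off}\Delta,N\rangle+R,
$$

$$
R=\frac1{n^2}\sum_{i\ne i'}\langle W_i,W_{i'}\rangle+\frac1{n^2}\sum_i(\operatorname{tr}\Gamma^2-2e_i^\top\Gamma e_i)-\sum_jN_{jj}^2 .
$$

The variable $\langle W_1,W_2\rangle$ is the doubly centred version of $(e_1^\top e_2)^2$. Sub-Gaussianity, and Minkowski's inequality in the eigenbasis of $\Gamma$, give

$$
\mathbb E\langle W_1,W_2\rangle^2\le\mathbb E(e_1^\top e_2)^4\le C\,\mathbb E(e_2^\top\Gamma e_2)^2\le C(\operatorname{tr}\Gamma^2)^2.\tag{12}
$$

Summands $\langle W_i,W_{i'}\rangle$ from distinct unordered pairs are uncorrelated, and $\mathbb EN_{jj}^2\le C\Gamma_{jj}^2/n$. Therefore

$$
\mathbb E|R|\le C\operatorname{tr}\Gamma^2/n\le Cp\|\Gamma\|/n\le C\delta^2 .
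$$

The left side of (12) is the squared Hilbert–Schmidt norm of the covariance operator of $W_1$. That operator thus has norm at most $C\operatorname{tr}\Gamma^2$, and

$$
\mathbb E\langle\operatorname{off}\Delta,N\rangle^2\le Cg^2\operatorname{tr}\Gamma^2/n\le Cg^2\delta^2 .
$$

Put $\xi_2=\langle\operatorname{off}\Delta,N\rangle^2/(g\delta)^2$, with $\xi_2=0$ if $g=0$. Then $2|\langle\operatorname{off}\Delta,N\rangle|\le g^2/2+2\xi_2\delta^2$. Taking $\xi=1+\xi_1+\xi_2+|R|/\delta^2$ proves (a). ∎

The counting step in the last lemma adapts the uniform sampling argument of Cohen et al. (2015).

**Lemma 5.** *Suppose $S=T+L+N'$, with $T$ diagonal, $L$ symmetric of rank at most $q$, and $\|N'\|\le t$. Before truncation, the estimates (5) satisfy $|\hat\sigma_j^2-T_{jj}|\le6t$ outside a set of indices whose expected size, over the coins, is at most $8q$.*

*Proof.* Call $j$ regular if its row can be written as $L_{j\cdot}=x^\top L_{J_1\cdot}=w^\top L_{J_2\cdot}$ with $\|x\|,\|w\|\le1$. The sets $J_1$, $J_2$ and $\{j\}$ are disjoint, so $T$ does not enter the objective in (5).

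For regular $j$, the objective at $x$ is at most $2t$. Consequently $\|L_{J_2j}-L_{J_2J_1}\hat x_j\|\le4t$. Multiplying by $w^\top$ gives $|L_{jj}-L_{jJ_1}\hat x_j|\le4t$. The contribution of $N'$ to $\hat\sigma_j^2$ is at most $2t$, which gives the stated error.

It remains to count irregular indices. Let $J$ be one of the two groups, and let $\Pi$ project onto the column space of $L_{J\cdot}$. If $j\in J$ and $\Pi_{jj}\le1/2$, then

$$
L_{j\cdot}=\sum_{i\in J\setminus\{j\}}\frac{\Pi_{ji}}{1-\Pi_{jj}}L_{i\cdot},
$$

and the coefficients have squared norm $\Pi_{jj}/(1-\Pi_{jj})\le1$. Since $\operatorname{tr}\Pi\le q$, at most $2q$ members of $J$ lack such a representation by $J\setminus\{j\}$.

Whether $j$ has such a representation is independent of its own coin. The expected number of failures among all $p$ indices is therefore at most $4q$ for each group, and at most $8q$ in total. ∎
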